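\documentclass[twoside]{amsart}
\usepackage{amssymb,amsthm,amsmath,mathtools,microtype}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Boppana's entropy inequality and the easiest game trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The constant $\alpha_k$ in Ho's generalization of Boppana's entropy inequality
is the reciprocal of Pearl's branching factor for uniform $k$-ary game trees.
We show that this reflects an extremal property of those trees.
Measure a read-once AND/OR tree by the expected number of leaves that must be
read under its hardest product distribution. For every size and depth, we
determine the minimum of this cost up to an absolute constant factor, and
uniform trees attain it up to such a factor. Without a depth restriction,
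the minimum over trees with $n$ leaves has order $n^{\log_2\phi}$, where
$\phi$ is the golden ratio. We also obtain the size--depth trade-off, sharp up
to an absolute constant factor, in Boppana's amplification bound for these
trees. Both results rest on a sharp entropy inequality in arbitrarily many
variables, whose proof uses Ho's inequality at non-integer $k$.
\end{abstract}

\maketitle

\section{Introduction}
Let $h(x)\coloneqq-x\log x-(1-x)\log(1-x)$, with natural logarithms and
$h(0)=h(1)=0$. For real $k\ge1$, let $\alpha_k$ be the positive root of
$x(1+x)^{k-1}=1$. Thus $\alpha_1=1$ and $\alpha_2=1/\phi$, where
$\phi=(1+\sqrt5)/2$. Ho \cite{ho} proved the following inequality. It is due
to Boppana \cite{bop,bop2} for $k=2$, and was conjectured by Yuster \cite{yus}
for integer $k$ and by Wakhare \cite{wak} for real $k$.

\begin{proposition}\label{prop:ho}
If $k\ge1$ is real and $0\le x\le1$, then $x^{k-1}h(x)\le\alpha_kh(x^k)$.
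\end{proposition}

The recent interest in this inequality comes from union-closed families, but
its constant has appeared elsewhere. By a \emph{tree} we mean a rooted tree
whose leaves are distinct Boolean variables and whose other vertices are AND or
OR gates of any positive fan-in. Such trees are also called game trees or
read-once formulas. The \emph{depth} is the largest number of gates on a path
from the root to a leaf. In the \emph{uniform} tree of depth $d$, all gates
have fan-in $k$, the levels alternate between AND and OR, and there are $k^d$
leaves. Pearl \cite{pea} showed that if these leaves are independent with the
critical bias, then left-to-right evaluation reads exactly $\alpha_k^{-d}$ of
them on average. Tarsi \cite{tar} showed that no algorithm does better.

Is the agreement of the two constants an accident? If it is not,
Proposition~\ref{prop:ho} should say something about all trees, and single out
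the uniform ones. We show that it does. For a tree $T$, define
$$Q(T)\coloneqq\sup_{p}\ \min_{D}\ \mathbf E_p[\text{number of leaves read by }D],$$
where $p$ ranges over product distributions on the leaves and $D$ ranges over
decision trees computing $T$. Given a real $n\ge1$ and an integer $d\ge1$,
write $n=m^{d-\nu}(m+1)^\nu$ with $m=\lfloor n^{1/d}\rfloor$ and $0\le\nu<d$
real, and set
$$B(n,d)\coloneqq\alpha_m^{-(d-\nu)}\alpha_{m+1}^{-\nu}.$$
So $B(k^d,d)=\alpha_k^{-d}$ is Pearl's value for integer $k$, and
$B(n,d)=n^{\log_2\phi}$ for $n\le2^d$.

\begin{theorem}\label{thm:query}
Let $n,d\ge1$ be integers.
\begin{enumerate}
\item[(a)] Every tree $T$ with $n$ leaves and depth at most $d$ has
$Q(T)\ge B(n,d)$. More strongly, there is a product distribution on which
every randomized algorithm that evaluates $T$ with error probability at most
$\epsilon$ reads at least $(1-2\epsilon)B(n,d)$ leaves on average.
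\item[(b)] The minimum of $Q(T)$ over trees with $n$ leaves and depth at most
$d+1$ lies between $B(n,d)/3$ and $18B(n,d)$. If $n=k^{d+1}$ for an integer
$k\ge2$, then the uniform tree of depth $d+1$ is within a factor $27$ of this
minimum.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
The minimum of $Q(T)$ over all trees with $n$ leaves lies between
$n^{\log_2\phi}$ and $18n^{\log_2\phi}$, where $\log_2\phi\approx0.694$.
\end{corollary}

If the leaves may be correlated, the corresponding question goes back to Saks
and Wigderson \cite{sw}. Heiman and Wigderson \cite{hw} proved the lower bound
$n^{0.51}$ for all trees, and Ben Daniel \cite{bd} recently reached the optimal
exponent $0.753\ldots$. Those results allow arbitrary distributions, so they
give no lower bound on $Q$. For independent leaves, the hardest distributions
on uniform and balanced trees were studied in \cite{lt,sn,peng}, and Sanyal
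\cite{san} showed that the uniform binary tree is polynomially easier than in
the correlated case. We know of no earlier work on minimizing $Q$ over all
trees.

Theorem~\ref{thm:query} comes from a bound on how steep the threshold of a
tree can be. Let $A_T(p)$ be the probability that $T$ outputs $1$ when its
leaves are independent and leaf $i$ equals $1$ with probability $p_i$.

\begin{theorem}\label{thm:amp}
Let $n,d\ge1$ be integers. If $T$ has at most $n$ leaves and depth at most $d$,
then for all $p$,
\begin{equation}\label{eq:amp}
\sum_ih(p_i)\,\partial_iA_T(p)\le\frac n{B(n,d)}\,h(A_T(p)).
\end{equation}
For $n=k^d$ with $k$ an integer, the constant is $(k\alpha_k)^d$ and is
attained by the uniform tree. For all $n$ and $d$, it cannot be lowered by more
than a factor $50$, even if the $p_i$ are required to be equal.
\end{theorem}

Boppana \cite{bop} proved the bound $n^{1-\log_2\phi}$, which does not involve
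the depth, in order to show that Valiant's amplification \cite{val} is optimal;
see also \cite{dz}. This is the case $n\le2^d$ of Theorem~\ref{thm:amp}. His
proof used a computer-assisted entropy inequality in two variables. We follow
his induction, with the following inequality in place of that one.

\begin{theorem}\label{thm:ent}
Let $\beta>1$ and $C_\beta\coloneqq\max_{m=1,2,\dots}m\alpha_m^\beta$. For all
$r\ge1$ and $x_1,\dots,x_r\in[0,1]$,
$$\sum_{j=1}^r\Bigl(h(x_j)\prod_{i\ne j}x_i\Bigr)^\beta
\le C_\beta\,h(x_1\cdots x_r)^\beta.$$
No smaller constant works for all $r$.
\end{theorem}

\noindent Boppana's two-variable inequality is the case $r=2$,
$\beta=1/\log_2\phi$, where $C_\beta=1$. For $\beta=1$ and fixed $r$, Yuster
\cite[Section 4]{yus} reduced the analogous inequality to the integer cases of
Proposition~\ref{prop:ho}.

\section{The proof}
Put $\xi_k\coloneqq1/(1+\alpha_k)$, so that $\xi_k^k=1-\xi_k$ and
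$\alpha_k=\xi_k^{k-1}=(1-\xi_k)/\xi_k$. For integers $m\ge1$, define $\beta_m$
by
$$m\alpha_m^{\beta_m}=(m+1)\alpha_{m+1}^{\beta_m}.$$
As a function of $\log k$, the quantity $-\log\alpha_k$ is strictly convex,
with slope increasing from $\log2$ to $1$ (Lemma~\ref{lem:curve}). The number
$1/\beta_m$ is the slope of its chord from $k=m$ to $k=m+1$. Hence $\beta_m$
decreases from $\beta_1=1/\log_2\phi<2$ to $1$. Also, $\log B(n,d)$ is a
continuous function of $\log n$ with slope $1/\beta_m$ for
$m^d\le n\le(m+1)^d$. It follows that both $B(n,d)$ and $n/B(n,d)$ increase
with $n$, and that
\begin{equation}\label{eq:B}
B(n,d)\ge n^{\log_2\phi}\qquad\text{and}\qquad
B(n,d)\ge\alpha_k^{-d}\quad\text{for }k=n^{1/d}.
\end{equation}
In particular, Corollary~\ref{cor} follows from Theorem~\ref{thm:query} by
taking $d$ large.

\subsection*{The entropy inequality}
By continuity we may assume $0<x_j<1$. Set
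$$X=x_1\cdots x_r,\qquad t_j=\frac{\log x_j}{\log X},\qquad
\theta_j=\frac{h(x_j)X}{x_jh(X)}.$$
The $t_j$ are positive with sum $1$. Since $x_j^{1/t_j}=X$,
Proposition~\ref{prop:ho} with the real exponent $k=1/t_j$ gives
$\theta_j\le\alpha_{1/t_j}\le1$. Writing $S(\beta)=\sum_j\theta_j^\beta$, we
obtain from Lemma~\ref{lem:key} that
$$S(\beta_m)\le\sum_j\alpha_{1/t_j}^{\beta_m}\le m\alpha_m^{\beta_m}
\qquad\text{for every }m\ge1.$$
Thus $S(\beta)\le(m+1)\alpha_{m+1}^\beta$ holds at $\beta=\beta_m$ and at
$\beta=\beta_{m+1}$. It holds between them too, because $\log S$ is convex by
H\"older's inequality. For $\beta\ge\beta_1$ we have
$S(\beta)\le S(\beta_1)\le1=\alpha_1^\beta$. So for each $\beta>1$ there is an
integer $l$, depending only on $\beta$, with $S(\beta)\le l\alpha_l^\beta$.

Conversely, for any $m$, the choice $r=m$ and $x_1=\dots=x_m=\xi_m$ gives
$\theta_j=\alpha_m$ and $S(\beta)=m\alpha_m^\beta$. This proves
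Theorem~\ref{thm:ent}, and shows that
$C_{\beta_m}=m\alpha_m^{\beta_m}\ge1$.

\subsection*{Amplification}
Again assume $0<p_i<1$, and put
$w_i(T)=h(p_i)\partial_iA_T(p)/h(A_T(p))$. Suppose the root is an AND of
subtrees $T_1,\dots,T_r$ which output $1$ with probabilities $x_1,\dots,x_r$.
By the chain rule, $w_i(T)=\theta_jw_i(T_j)$ for each leaf $i$ of $T_j$. The
same holds at an OR gate with $1-x_j$ in place of $x_j$, since $h(x)=h(1-x)$.
A single leaf has $w_i=1$, and $C_\beta\ge1$. So Theorem~\ref{thm:ent} and
induction on $d$ give $\sum_iw_i(T)^\beta\le C_\beta^d$.

Take $\beta=\beta_m$ with $m=\lfloor n^{1/d}\rfloor$. Then
$$C_\beta^d=(m\alpha_m^\beta)^{d-\nu}\bigl((m+1)\alpha_{m+1}^\beta\bigr)^\nu
=nB(n,d)^{-\beta},$$
and H\"older's inequality yields
$\sum_iw_i(T)\le n^{1-1/\beta}C_\beta^{d/\beta}=n/B(n,d)$. This is
\eqref{eq:amp}.

By De Morgan's laws, a tree of NAND gates with all leaves at the same depth is
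an alternating AND/OR tree of the same shape, after possibly negating all the
variables. We identify the two. In the uniform NAND tree with all $p_i=\xi_k$,
every gate outputs $1$ with probability $\xi_k$ and every $\theta_j$ equals
$\alpha_k$. Hence \eqref{eq:amp} is an equality there. The last assertion of
Theorem~\ref{thm:amp} is proved at the end of this section.

\subsection*{Lower bounds on queries}
We use an inequality of O'Donnell, Saks, Schramm and Servedio
\cite[Theorem 3.2]{osss}. Let $x,y$ be independent samples from a product
distribution, and let $x^{(i)}$ be $x$ with coordinate $i$ resampled. If a
decision tree outputs $D(x)$ and reads $x_i$ with probability $\delta_i$, then
for every Boolean function $T$,
\begin{equation}\label{eq:osss}
\mathbf P\bigl(D(x)\ne T(y)\bigr)-\mathbf P\bigl(D(x)\ne T(x)\bigr)
\le\sum_i\delta_i\,\mathbf P\bigl(T(x)\ne T(x^{(i)})\bigr).
\end{equation}
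By averaging, this also holds for randomized algorithms. For a tree $T$, the
last probability equals $2p_i(1-p_i)\partial_iA_T(p)$. Define
$$V(T,p)\coloneqq\sum_{i=1}^np_i(1-p_i)\,\partial_iA_T(p),$$
and call $p\in(0,1)^n$ \emph{balanced} if $A_T(p)=1/2$ and the $n$ terms of
this sum are equal. Every tree has a balanced $p$ (Lemma~\ref{lem:bal}). For
such a $p$, the first probability in \eqref{eq:osss} is $1/2$. Therefore an
algorithm with error probability at most $\epsilon$ satisfies
\begin{equation}\label{eq:cost}
\sum_i\delta_i\ge\frac{(1-2\epsilon)\,n}{4V(T,p)}.
\end{equation}

If $T$ has depth at most $d$, then Lemma~\ref{lem:var}(a) and \eqref{eq:amp}
give $4V(T,p)\le n/B(n,d)$. This proves Theorem~\ref{thm:query}(a). If $T$ has
depth at most $d+1$, then Lemma~\ref{lem:var}(b) and \eqref{eq:amp} give
$V(T,p)\le(\log2)\,n/B(n,d)$. As $4\log2<3$, this proves the lower bound in
Theorem~\ref{thm:query}(b).

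\subsection*{Matching constructions}
Let $k_1\le\dots\le k_{d+1}\le k_1+1$ be positive integers, and write
$m=k_1$. Let $T$ be the NAND tree of depth $d+1$ whose gates at height $i$ have
fan-in $k_i$. It has $N=k_1\cdots k_{d+1}$ leaves. With $N'=N/k_{d+1}$,
Lemma~\ref{lem:alg} gives
$$Q(T)\le2k_{d+1}\prod_{i=1}^d\alpha_{k_i}^{-1}=2k_{d+1}B(N',d).$$
We have $N'\ge m^d$. Beyond $m^d$, the slope of $\log B(n,d)$ in $\log n$ is at
least $1/\beta_m\ge u(1/m)$, in the notation of Lemma~\ref{lem:curve}. By that
lemma,
\begin{equation}\label{eq:upper}
Q(T)\le2(m+1)^{1-u(1/m)}B(N,d)\le9B(N,d).
\end{equation}
Taking all $k_i$ equal gives the assertion about uniform trees in
Theorem~\ref{thm:query}(b).

Starting from $k_1=\dots=k_{d+1}=1$, we can pass through all these sequences by
raising one entry at a time, and each step at most doubles $N$. So we can
choose $n\le N\le2n$. Now delete leaves one at a time, along with any gates left
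without inputs, until $n$ leaves remain. Each deletion amounts to fixing the
value of a variable, so it does not increase $Q$. Since $B(N,d)\le2B(n,d)$,
Theorem~\ref{thm:query} follows.

Finally, choose $n/2\le N\le n$ instead, and give all the leaves of $T$ the
common bias for which $A_T=1/2$. This distribution is balanced by symmetry, so
\eqref{eq:cost} and \eqref{eq:upper} give
$$V(T,p)\ge\frac N{36B(N,d)}\ge\frac n{72B(n,d)}.$$
Let $T'$ and $q$ be as in Lemma~\ref{lem:var}(b). Then $T'$ has depth $d$ and at
most $n$ leaves, the $q_\ell$ are all equal, and $A_{T'}(q)=1/2$. As
$72\log2<50$, that lemma shows that the left side of \eqref{eq:amp} for
$(T',q)$ is at least $1/50$ of the right side. This finishes the proof of
Theorem~\ref{thm:amp}.

\section{Lemmas}
As in \cite[Lemma 4]{ho}, we let
$$U(y)=\frac{\log(y)\log(1-y)}{h(y)},\qquad
f(y)=\frac{y-1}{\log y}=\int_0^1y^s\,ds.$$
Then $1/U(y)=f(y)+f(1-y)$, and $f$ is positive and strictly concave on $(0,1)$.

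\begin{lemma}\label{lem:curve}
For $0<t\le1$, let $u(t)\coloneqq t\frac d{dt}\log\alpha_{1/t}$. Then $u$ is
convex and strictly decreasing, with $u(0^+)=1$ and $u(1)=\log2$. Moreover,
$(m+1)^{1-u(1/m)}<9/2$ for every integer $m\ge1$.
\end{lemma}

\begin{proof}
Put $y=1-\xi_{1/t}\in(0,1/2]$. Then $\alpha_{1/t}=y/(1-y)$ and
$t=\log(1-y)/\log y$, so
$$\frac{d\log\alpha_{1/t}}{dy}=\frac1{y(1-y)},\qquad
\frac{d\log t}{dy}=\frac1{y(1-y)U(y)}.$$
Hence $u(t)=U(y)$. The function $1/U$ is strictly concave and symmetric about
$1/2$, and it increases from $1$ to $1/\log2$ on $(0,1/2]$. So $U$ is convex and
strictly decreasing there. Next,
$$t=\frac{-\log(1-y)}y\cdot\frac y{\log(1/y)}.$$
Both factors are positive, increasing and convex: the first is
$\sum_{i\ge0}y^i/(i+1)$, and the second has derivative
$1/\log(1/y)+1/\log^2(1/y)$. Thus $t$ is increasing and convex in $y$, and $y$
is increasing and concave in $t$. It follows that $u$ is convex and strictly
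decreasing, with the stated end values.

Now take $t=1/m$. We have $1-u\le1/u-1\le f(y)\le1/\log(1/y)$. Since
$u\ge\log2$ everywhere, we also have
$1/y=1+1/\alpha_m\ge1+m^{\log2}\ge(m+1)^{\log2}$. Therefore
$(m+1)^{1-u(1/m)}\le e^{1/\log2}<9/2$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $m\ge1$ be an integer and let $\beta=\beta_m$. If $t_1,\dots,t_r>0$ have
sum $1$, then $\sum_j\alpha_{1/t_j}^\beta\le m\alpha_m^\beta$.
\end{lemma}

\begin{proof}
Put $a=1/(m+1)$ and $b=1/m$, and define
$$g(t)=\frac{\alpha_{1/t}^\beta}{t\,m\alpha_m^\beta},\qquad
\gamma(t)=\frac{tg'(t)}{g(t)}=\beta u(t)-1.$$
We must show that $\sum_jt_jg(t_j)\le1$. By Lemma~\ref{lem:curve}, $\gamma$ is
convex and strictly decreasing, and $-1<\gamma<\gamma(0^+)=\beta-1<1$. We have
$g(a)=g(b)=1$, and $\log g$ is strictly concave in $\log t$. So $g>1$ precisely
on $(a,b)$. Let $\bar t=(b-a)/\log(b/a)$ be the logarithmic mean of $a$ and
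$b$, so that $a\le\bar t\le(a+b)/2$.

We first show that $tg(t)$ is concave on $[a,1]$. Its second derivative is
$$g(t)\Bigl(\frac{\gamma(t)(1+\gamma(t))}t+\gamma'(t)\Bigr),$$
which is at most $0$ wherever $\gamma\le0$. Since $\int_a^b\gamma(t)\,dt/t=0$,
the function $\gamma$ has a zero $t_*\in(a,b)$. Jensen's inequality for the
normalized measure $dt/t$ on $[a,b]$ gives $\gamma(\bar t)\le0$, so
$t_*\le(a+b)/2$. For $a\le t<t_*$ we thus have $t_*-t\le a/(2m)\le t/2$, and
convexity gives
$$\gamma'(t)\le-\frac{\gamma(t)}{t_*-t}\le-\frac{2\gamma(t)}t
\le-\frac{\gamma(t)(1+\gamma(t))}t.$$
This proves the concavity. We may therefore replace all the $t_j\ge a$ by their
average $s$. If no $t_j$ now lies in $(a,b)$, then every $g(t_j)\le1$ and we are
done. So assume that $a<s<b$ and that every $t_j$ lies in $(0,a)\cup\{s\}$.

Next, choose $\tilde g(t)=ct^\kappa e^{-\mu t}$ agreeing with $g$ at $a$, $s$
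and $b$. This is possible because the logarithm is strictly concave, so that
the linear system for $\log c$, $\kappa$ and $\mu$ is nonsingular. The function
$$t\,\frac d{dt}\log\frac{g(t)}{\tilde g(t)}=\gamma(t)-(\kappa-\mu t)$$
is convex, and by Rolle's theorem it vanishes at two points of $(a,b)$. So it is
nonnegative on $(0,a]$. Since $g(a)=\tilde g(a)$, this gives $g\le\tilde g$ on
$(0,a]$, and letting $t\to0$ gives $\kappa<1$. The line $\kappa-\mu t$ meets the
strictly decreasing function $\gamma$ twice, so $\mu>0$. From
$\tilde g(a)=\tilde g(b)$ we get $\kappa=\mu\bar t\ge\mu a\ge\mu b/2$. Hence for
$0<t\le b$ we have $0<\mu t\le2\kappa$, and
$$\frac{t^3\tilde g'''(t)}{\tilde g(t)}
=\kappa(1-\kappa)(2-\kappa)+3\kappa(1-\kappa)\mu t+(\mu t)^2(3\kappa-\mu t)>0.$$

The quadratic that agrees with $\tilde g$ at $a$, $s$ and $b$ has the form
$P(t)=1-\eta(t-a)(t-b)$, where $\eta>0$ because $g(s)>1$. For $0<t<a$, the
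remainder formula for interpolation gives
$$\tilde g(t)-P(t)=\tfrac16\tilde g'''(z)(t-a)(t-s)(t-b)<0$$
for some $z\in(t,b)$. Thus $g(t_j)\le P(t_j)$ for every $j$, and
$$\sum_jt_jg(t_j)\le1-\eta\sum_jt_j(t_j-a)(t_j-b)\le1$$
by Lemma~\ref{lem:cubic}.
\end{proof}

\begin{lemma}\label{lem:cubic}
If $m\ge1$ is an integer and $t_1,\dots,t_r\ge0$ have sum $1$, then
$$\sum_jt_j\Bigl(t_j-\frac1{m+1}\Bigr)\Bigl(t_j-\frac1m\Bigr)\ge0.$$
\end{lemma}

\begin{proof}
This is the symmetrization argument of Bollob\'as \cite{bol}. Take a minimizer
with as few nonzero entries as possible, and suppose that $t_1\ne t_2$ are both
positive. With $t_1+t_2$ and the other entries held fixed, the sum is an affine
function of $t_1t_2$. Since $t_1t_2$ lies in the interior of its range, this
function is constant. We can then move to $t_1t_2=0$, a contradiction. So the
nonzero entries all equal $1/l$ for some integer $l$, and each term is
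nonnegative.
\end{proof}

\begin{lemma}\label{lem:bal}
Every tree has a balanced product distribution.
\end{lemma}

\begin{proof}
We construct by induction a continuous function $c\colon(0,1)\to[1,\infty)$ with
two properties. First, $\lambda(x)=c(x)/(1-x)$ is strictly increasing and
$\rho(x)=c(x)/x$ is strictly decreasing. Second, for each $x\in(0,1)$ there is
a $p\in(0,1)^n$ with $A_T(p)=x$ and
$$p_i(1-p_i)\,\partial_iA_T(p)=\frac{x(1-x)}{c(x)}\qquad\text{for all }i.$$
The lemma is the case $x=1/2$.

For a single leaf, take $c=1$. The two properties are preserved by the duality
that exchanges AND with OR and $x$ with $1-x$. So suppose that the root is an
AND of $T_1,\dots,T_r$, with associated functions $c_j,\lambda_j,\rho_j$. Each
$\lambda_j$ tends to infinity at $1$. For
$\Lambda>\Lambda_0\coloneqq\max_j\lambda_j(0^+)$, define $x_j$ by
$\lambda_j(x_j)=\Lambda$, and put $x=x_1\cdots x_r$. Then $\Lambda\mapsto x$ is
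an increasing homeomorphism from $(\Lambda_0,\infty)$ onto $(0,1)$. Give $T_j$
the distribution associated with $x_j$. For a leaf $i$ of $T_j$,
$$p_i(1-p_i)\,\partial_iA_T(p)=\frac x{x_j}\cdot\frac{x_j(1-x_j)}{c_j(x_j)}
=\frac x\Lambda.$$
So the second property holds with
$c(x)=\Lambda(1-x)\ge\Lambda(1-x_1)=c_1(x_1)\ge1$. The function
$\lambda(x)=\Lambda$ is strictly increasing. Since $1/x_j=1+\rho_j(x_j)/\Lambda$,
we have
$$\rho(x)=\Lambda\Bigl(\frac1x-1\Bigr)
=\sum_{\varnothing\ne J\subseteq[r]}\Lambda^{1-|J|}\prod_{j\in J}\rho_j(x_j),$$
which is strictly decreasing.
\end{proof}

\begin{lemma}\label{lem:var}
Let $T$ be a tree with $n$ leaves, and let $p\in(0,1)^n$.
\begin{enumerate}
\item[(a)] We have $(4\log2)\,V(T,p)\le\sum_ih(p_i)\,\partial_iA_T(p)$.
\item[(b)] Suppose $T$ has depth at most $d+1$. Form $T'$ by turning each gate
that lies below $d$ other gates into a leaf, and let $q_\ell$ be the probability
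that leaf $\ell$ of $T'$ has value $1$. Then $T'$ has at most $n$ leaves and
depth at most $d$, we have $A_{T'}(q)=A_T(p)$, and
$V(T,p)\le\sum_\ell h(q_\ell)\,\partial_\ell A_{T'}(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h(y)/(y(1-y))=1/f(y)+1/f(1-y)$ is convex and symmetric about
$1/2$, so its minimum is $4\log2$. This gives (a).

For (b), only the inequality needs proof. Each leaf $\ell$ of $T'$ is an AND or
an OR of a set $I$ of leaves of $T$, possibly with $|I|=1$. For an AND,
$$\sum_{i\in I}p_i(1-p_i)\,\partial_iq_\ell=q_\ell\sum_{i\in I}(1-p_i)
\le-q_\ell\log q_\ell\le h(q_\ell).$$
The same bound holds for an OR by duality. Now apply the chain rule.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $k_1\le\dots\le k_{d+1}$ be positive integers, and let $T$ be the NAND tree
of depth $d+1$ whose gates at height $i$ have fan-in $k_i$. Then
$Q(T)\le2k_{d+1}\prod_{i=1}^d\alpha_{k_i}^{-1}$.
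\end{lemma}

\begin{proof}
Fix any product distribution. At each gate, evaluate the children in increasing
order of their probability of being $1$, and stop at the first $0$. (This is
the rule used in \cite{san} for binary trees.) We construct affine functions
$\Phi_i\ge0$ on $[0,1]$ such that a subtree of height $i$ which outputs $1$ with
probability $x$ has expected cost at most $\Phi_i(x)$. Take $\Phi_0=1$.

Suppose $\Phi_{i-1}(x)=\sigma x+\tau(1-x)$ with $\sigma,\tau\ge0$, and write
$k=k_i$ and $\xi=\xi_k$. Consider a gate at height $i$ whose children have
probabilities $x_1\le\dots\le x_k$, with product $X$. Since
$x_1\cdots x_j\le X^{j/k}$, its expected cost is at most
$$\sum_{j=1}^kx_1\cdots x_{j-1}\Phi_{i-1}(x_j)
\le\tau(1-X)+\sigma\sum_{j=1}^kX^{j/k}\eqqcolon G(X).$$
The gate outputs $1$ with probability $1-X$, and $G$ is concave and nonnegative.
So we may define $\Phi_i$ by letting $X\mapsto\Phi_i(1-X)$ be the tangent line
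to $G$ at $X=\xi^k=1-\xi$. Then
$$\Phi_i(\xi)=G(\xi^k)=\frac{1-\xi^k}{1-\xi}\,\Phi_{i-1}(\xi)
=\frac{\Phi_{i-1}(\xi)}{\alpha_k}.$$

Put $R_i=\Phi_{i-1}(\xi_{k_i})/\xi_{k_i}$, so that $R_1\le2$. The function
$\Phi_i(x)/x$ is nonincreasing and $\xi_{k_{i+1}}\ge\xi_{k_i}$. Hence
$R_{i+1}\le R_i/\alpha_{k_i}$, and $R_{d+1}\le2\prod_{i=1}^d\alpha_{k_i}^{-1}$.
At the root, where $i=d+1$, the expected cost is at most
$$G(X)\le\tau+k\sigma\le k(\sigma+\tau\alpha_k)=k_{d+1}R_{d+1}.$$
Here we used $k\alpha_k\ge1$, which holds because $u<1$.
\end{proof}

\section{Remarks}
The non-integer cases of Proposition~\ref{prop:ho} enter even when
$n^{1/d}$ is an integer, because a child of a gate may account for any fraction
$t_j$ of $\log X$. The size-only bound $Q(T)\ge n^{\log_2\phi}$ needs less: it
follows from Lemmas~\ref{lem:bal} and~\ref{lem:var}(a), inequality
\eqref{eq:osss}, and Boppana's two-variable inequality. Theorem~\ref{thm:ent}
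supplies the dependence on the depth.

It is essential that the leaves may have different biases. Under any i.i.d.\
distribution, the tree $x_1\wedge(x_2\vee(x_3\wedge\cdots))$ can be evaluated
with $O(1)$ queries on average.

Taking all $p_i=1/2$ in Lemma~\ref{lem:var}(b) and using \eqref{eq:amp} and
\eqref{eq:B}, we find that a tree with $n$ leaves and depth at most $d+1$ has
total influence less than $3(k\alpha_k)^d$, where $k=n^{1/d}$. Here
$k\alpha_k\sim\log k$ as $k\to\infty$ \cite{wak}. Rossman \cite{ros} proved the
bound $O(\frac1d\log n)^d$ for formulas that need not be read-once, with an
unspecified constant in the base. Our arguments apply only to read-once
formulas, and we have not tried to optimize the absolute constants.

\end{document}
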